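# THE OPTIMAL REGULARIZER OF A ZERO-SUM GAME: WHITENING, THE HILBERT TRANSFORM, AND SKILL LADDERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regularizer *whitens* a zero-sum game if the game operator has norm at most one in the local norms of its Hessian. A recent dual-norm analysis shows that the log-barrier whitens matrix games and extensive-form games (EFGs), at the price of a bias proportional to the dimension. We ask what the smallest possible price is, and answer exactly for every bilinear game. The least range of a whitening regularizer equals a constant $\hbar$: the largest average payoff between a loop of strategies and the Hilbert transform of a loop of opposing strategies. This constant has two further meanings. Over all stable regularizers, the best worst-case rate of extragradient dual averaging is $\Theta(\hbar)/t$, up to an additive $O(1/t)$. Given a public signal, the longest sequence of agents in which each beats all its predecessors by $\gamma$ has length $\exp((\pi\hbar/2+o(1))/\gamma)$. For $m\times n$ matrix games the worst value of $\hbar$ is $\frac2\pi\ln\min\{m,n\}+O(1)$, whereas EFGs with $K$ sequences can have $\hbar\ge K^{0.31}/6$. On a Banach space, a dimension-free whitening regularizer exists if and only if the space has the unconditional martingale difference (UMD) property.

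## 1 INTRODUCTION

First-order methods for zero-sum games begin with the choice of a regularizer. Its curvature must dominate the rotation created by the game, and its size then sets the constant in the convergence rate (Nemirovski, 2004; Nesterov, 2007). Curvature is usually obtained from strong convexity in a fixed norm. Within that framework, the dilated entropy is nearly optimal for EFGs (Fan et al., 2024).

Curvature can also be measured locally. Fiegel et al. (2026) analyze bandit learning in the local norms of the log-barrier. Anonymous (2027) isolates the central object of this analysis, the *whitened game operator* $H^{-1/2}JH^{-1/2}$, where $J$ is the game operator and $H$ is the Hessian. Lemmas 3.3 and 4.1 of that paper bound its norm by the largest loss, whatever the size of the game. The size reappears in its Lemma 3.1, which charges exploitability of order $K\alpha$ for a regularization coefficient $\alpha$ in dimension $K$.

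A bound on the whitened operator is also the second-order form of Sherman's (2017) area convexity. Sherman showed that a regularizer coupling the two players can be exponentially smaller than any strongly convex one. Such regularizers have been constructed one problem at a time (Boob et al., 2019; Jambulapati & Tian, 2023), and we know of no criterion for their existence. We therefore ask: *How small can a regularizer be if it whitens a given game, and what property of the game does this number measure?* Our contributions are as follows.

- We prove that the least range is exactly the *Hilbert constant* $\hbar$ of the game. The least bias, which replaces the factor $K$ above, lies between $\frac25\hbar$ and $\hbar$ (Theorem 3.3).
- We show that $\hbar$ governs the actual exploitability of extragradient dual averaging. The lower bound covers every stable regularizer, including coupled and payoff-dependent ones (Theorem 3.4).
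- We identify $\frac\pi2\hbar$ as the exponential growth rate of the number of skill levels in the game (Theorem 3.5).
- We determine the worst case for matrix games up to an additive constant, rule out polylogarithmic regularizers for EFGs, and characterize the Banach spaces with dimension-free regularizers (Sections 4 and 5).

These results concern exact gradients. The optimal regularizer depends on the game and couples the players, and we do not claim that its proximal steps are efficient.

## 2 PRELIMINARY AND ALGORITHMS

**Bilinear Games.** Let $\mathcal W=\mathcal Q_{\min}\times\mathcal Q_{\max}\subset\mathbb R^K$ be a product of compact convex sets, with tangent space $\mathcal W_0$. A profile $w=(r,s)$ has loss $\ell(r,s)=r^\top As$, and we assume $|\ell|\le1$ on $\mathcal W$. Simplices give matrix games, and sequence-form polytopes give EFGs. Define

$$J=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix},\qquad \omega(w,w')=\langle Jw,w'\rangle=\ell(r',s)-\ell(r,s').$$

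The antisymmetric form $\omega(w,w')$ is the total gain of $w$ against $w'$ over two plays, one in each role. For a pseudo-gradient $F(w)=Jw+c$, the exploitability gap is $\mathrm{EG}(w)=\max_{u\in\mathcal W}\langle F(w),w-u\rangle$. The *shift to* $w^\star\in\mathcal W$ is the game with $F(w)=J(w-w^\star)$. It has the same operator $J$, and $w^\star$ is an equilibrium.

**Whitening, Range and Bias.** A *regularizer* is a lower semicontinuous convex function $\Psi:\mathcal W\to\mathbb R\cup\{+\infty\}$ that is $C^2$ on $\mathrm{ri}(\mathcal W)$. Write $H(w)=\nabla^2\Psi(w)$ and $\|\xi\|_w^2=\langle\xi,H(w)\xi\rangle$. We call $\Psi$ *whitening* if

$$|\omega(\xi,\zeta)|\le\|\xi\|_w\|\zeta\|_w\qquad\forall w\in\mathrm{ri}(\mathcal W),\ \xi,\zeta\in\mathcal W_0.\tag{1}$$

For positive definite $H$, this says $\|H^{-1/2}JH^{-1/2}\|_{\rm op}\le1$, with both operators compressed to $\mathcal W_0$. We use two measures of size:

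$$\mathrm{range}(\Psi)=\sup_{\mathcal W}\Psi-\min_{\mathcal W}\Psi,\qquad \mathrm{bias}(\Psi)=\sup_{w\in\mathrm{ri}(\mathcal W),\,u\in\mathcal W}\langle\nabla\Psi(w),u-w\rangle.$$

Convexity gives $\mathrm{bias}\le\mathrm{range}$. If $F(w)+\alpha\nabla\Psi(w)\perp\mathcal W_0$, then $\mathrm{EG}(w)\le\alpha\,\mathrm{bias}(\Psi)$. The log-barrier has infinite range and bias at most $K$.

**Extragradient Dual Averaging.** We use Sherman's form of Nesterov's dual extrapolation, with the step size absorbed into $\Psi$.

> **Algorithm 1: Extragradient Dual Averaging**
>
> Set $G_0=0$. For $t=1,2,\dots$:
>
> 1. $z_t\leftarrow\arg\min_{u\in\mathcal W}\{\Psi(u)+\langle G_{t-1},u\rangle\}$.
> 2. $w_t\leftarrow\arg\min_{u\in\mathcal W}\{\Psi(u)+\langle G_{t-1}+2F(z_t),u\rangle\}$.
> 3. $G_t\leftarrow G_{t-1}+F(w_t)$. Output $\bar w_t=\frac1t\sum_{k\le t}w_k$.

Suppose $H$ is positive definite on $\mathcal W_0$. In the shift to $w^\star\in\mathrm{ri}(\mathcal W)$, the map $z_t\mapsto z_{t+1}$ fixes $w^\star$. We call $\Psi$ *stable* if its Jacobian there has spectral radius at most one, for every such $w^\star$.

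**Loops and the Hilbert Constant.** Let $\mathbb T=\mathbb R/\mathbb Z$. Integrals without limits are over $\mathbb T$. The Hilbert transform $f\mapsto\widetilde f$ acts coordinatewise with Fourier multiplier $-i\,\mathrm{sign}(k)$. It is a contraction on $L^2$, and $\widetilde f(\theta)=\mathrm{p.v.}\int f(\phi)\cot\pi(\theta-\phi)\,d\phi$.

A *loop* is a measurable map $f=(r,s):\mathbb T\to\mathcal W$, with mean $\bar f=\int f$. Its *score* and the *Hilbert constant* of the game are

$$S(f)=\frac12\int\omega(f,\widetilde f\,)=\int\widetilde r^{\,\top}As,\qquad \hbar=\sup_{f\text{ loop}}S(f).\tag{2}$$

The score is continuous in $L^2$ and unchanged by adding a constant to $f$.

A *step loop* is constant on each arc $[\frac{j-1}M,\frac jM)$ for some $M$. Step loops are $L^2$-dense among loops, by averaging over arcs. So are trigonometric polynomial loops, by taking Fejér means. For both kinds, antisymmetry gives the absolutely convergent formula

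$$S(f)=\iint_{0\le\phi<\theta<1}\omega(f(\theta),f(\phi))\cot\pi(\theta-\phi)\,d\phi\,d\theta.\tag{3}$$

## 3 THE OPTIMAL REGULARIZER IN BILINEAR GAMES

### 3.1 Identifying the Least Range with the Hilbert Constant

The first lemma strengthens Jensen's inequality. It shows that every loop is an obstruction to small regularizers.

**Lemma 3.1 (Jensen's Inequality with a Score Term).** *If $\Psi$ is whitening, then every loop satisfies $\Psi(\bar f)+S(f)\le\int\Psi(f)$.*

For the converse, we build a regularizer from these obstructions. Define

$$B(w)=\sup\{S(f):f\text{ is a loop with }\bar f=w\}\in[0,\hbar].$$

**Lemma 3.2 (Gluing of Loops).** *Every step loop satisfies $B(\bar f)\ge S(f)+\int B(f)$. In particular, $B$ is midpoint concave on $\mathcal W$.*

The proof replaces each value of $f$ by a rapidly repeated loop with that mean. Scores at widely separated frequencies add. Thus $-B$ satisfies the inequality of Lemma 3.1, and testing it on small ellipses recovers (1) with no loss in the constant.

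**Theorem 3.3 (Exact Price of Whitening).** *For every bilinear game,*

$$\inf_{\Psi\text{ whitening}}\mathrm{range}(\Psi)=\hbar,\qquad \tfrac25\hbar\le\inf_{\Psi\text{ whitening}}\mathrm{bias}(\Psi)\le\hbar.$$

*The first infimum is approached by regularizers that are smooth on $\mathcal W$ and have positive definite Hessians.*

### 3.2 Matching Bounds on the Exploitability Gap

A large range could in principle be a weakness of the analysis only. To exclude this, define the best constant that Algorithm 1 actually achieves:

$$C^\star=\inf_{\Psi\text{ stable}}\ \sup_{w^\star\in\mathcal W}\ \sup_{t\ge1}\ t\cdot\mathrm{EG}(\bar w_t).$$

Here the iterates and the gap are those of the shift to $w^\star$.

**Theorem 3.4 (Optimal Rate over All Stable Regularizers).** *For every bilinear game,*

$$\hbar/8-8\le C^\star\le12\hbar.$$

*Moreover, for each $\epsilon>0$, one stable regularizer gives $\mathrm{EG}(\bar w_t)\le(12\hbar+\epsilon)/t$ for all $t$ and all $F(w)=Jw+c$.*

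The upper bound combines Theorem 3.3 with Sherman's argument. For the lower bound, a rate $C/t$ confines the iterates to a sublevel set of $\Psi$ of height $O(C+1)$. That set must contain equilibria of many shifts, and we assemble these into a loop of large score.

### 3.3 The Hilbert Constant Counts Skill Levels

Regard a profile as an agent that can play either role, and let all agents observe a public random signal. A *$\gamma$-ladder of length $n$* is a sequence of random profiles $w_1,\dots,w_n$ on a common probability space such that

$$\tfrac12\,\mathbb E\,\omega(w_j,w_i)\ge\gamma\qquad\text{for all }i<j.$$

Thus each agent beats every predecessor by $\gamma$ per play. Let $N(\gamma)$ be the greatest length of a $\gamma$-ladder.

**Theorem 3.5 (Regularizers Are Dual to Ladders).** *For every bilinear game and $\gamma\in(0,1]$,*

$$N(\gamma)\le\frac{30}\gamma\exp\Big(\frac{\pi\hbar}{2\gamma}\Big).$$

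*The exponent is exact for every game: $\lim_{\gamma\to0}\gamma\ln N(\gamma)=\frac\pi2\hbar$.*

Together with Theorem 3.3, this shows that long ladders are the only obstruction to a small whitening regularizer.

## 4 MATRIX GAMES AND EXTENSIVE-FORM GAMES

**Theorem 4.1 (Sharp Constant for Matrix Games).** *Let $k=\min\{m,n\}$. Then*

$$\frac2\pi\ln\frac k{30}\le\sup_{A\in[-1,1]^{m\times n}}\hbar\le\frac2\pi\ln(2ek).$$

*The upper bound holds whenever one player has $k$ pure strategies, whatever the other player's strategy set.*

The usual sum of entropies has range $\ln m+\ln n$. For square games, the optimum is therefore smaller by a factor tending to $\pi$. An explicit regularizer attains the leading constant.

**Proposition 4.2 (Cosine Entropy).** *If $\mathcal Q_{\min}=\Delta_m$ and $0<\kappa<\pi/2$, then*

$$\Psi(r,s)=\frac1\kappa\sum_{i=1}^mr_i\ln\frac{r_i}{\cos(\kappa(As)_i)}$$

*is whitening. For $\kappa=\frac\pi2-\frac1{\ln m}$, its range is at most $\frac2\pi\ln m+O(\ln\ln m)$ as $m\to\infty$.*

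The log-barrier analysis treats matrix games and EFGs alike, but their Hilbert constants can differ exponentially. Given games $\Gamma'$ and $\Gamma''$, define $\Gamma'\diamond\Gamma''$ as follows. The min-player announces a bit, and then the max-player announces a bit. They play $\Gamma'$ if the bits agree, and $\Gamma''$ otherwise.

**Lemma 4.3 (Composition).** $\hbar(\Gamma'\diamond\Gamma'')\ge\hbar(\Gamma')+\frac12\hbar(\Gamma'')$.

**Theorem 4.4 (Polynomial Price in EFGs).** *Every bilinear game satisfies $\hbar\le\sqrt{\operatorname{rank}A}$. There are perfect-information EFGs with losses $\pm1$, an arbitrarily large number $K$ of sequences, and depth $O(\log K)$, for which*

$$\hbar\ge K^{0.31}/6.$$

Consequently, no whitening regularizer can replace the factor $K$ in the exploitability bound by a polynomial in $\log K$ and the depth.

## 5 DIMENSION-FREE WHITENING IN NORMED SPACES

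The *pairing game* of a finite-dimensional normed space $X$ has loss $\langle r,s\rangle$ on the unit balls of $X$ and $X^*$. Write $\hbar(X)$ for its Hilbert constant. For $X=\ell_\infty^n$, this is the geometry of Sherman's box-simplex games.

Let $h_2(X)$ be the norm of the Hilbert transform on $L^2(\mathbb T;X)$. We use three published results.

- **(F1)** A Banach space $Y$ has the UMD property if and only if $h_2(Y)<\infty$ (Burkholder, 1983; Bourgain, 1983).
- **(F2)** For $2\le p<\infty$, the Hilbert transform on real $L^p(\mathbb T)$ has norm $\cot\frac\pi{2p}$ (Pichorides, 1972).
- **(F3)** For $2\le p<\infty$, its norm on $L^p$ functions with values in the $d\times d$ Schatten $p$-class is at most $Cp$, with $C$ absolute (Randrianantoanina, 1998).

**Theorem 5.1 (Whitening Is Equivalent to UMD).** *Every finite-dimensional $X$ satisfies $\hbar(X)\le h_2(X)\le384\,\hbar(X)$. Hence the following are equivalent for a real Banach space $Y$:*

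1. *$Y$ has the UMD property.*
2. *The pairing games of its finite-dimensional subspaces have whitening regularizers of uniformly bounded range.*
3. *The constants $C^\star$ of these games are uniformly bounded.*

**Proposition 5.2 ($\ell_p$ and Spectral Games).**

1. *For $2\le p<\infty$, $\sup_n\hbar(\ell_p^n)=\cot\frac\pi{2p}$.*
2. *Let $\ell(r,Z)=\operatorname{tr}(ZM(r))$, where $Z$ ranges over positive semidefinite $d\times d$ matrices of trace one, and $M(r)$ is symmetric and linear in $r$. If $\|M(r)\|_{\rm op}\le1$ on $\mathcal Q_{\min}$, then $\hbar=O(\log 2d)$.*

For a box and $M(r)=\sum_{i\le n}r_iM_i$, the regularizer of Jambulapati & Tian (2023) carries the extra factor $\|\sum_i|M_i|\|_{\rm op}$. This factor equals $\sqrt n$ when the $\sqrt nM_i$ are anticommuting symmetric orthogonal matrices. Part 2 removes it and allows any convex set in place of the box, although without their efficient proximal steps.

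## 6 CONCLUSIONS

The least range of a whitening regularizer, the best rate of stable extragradient dual averaging, and the growth of skill ladders are all governed by the Hilbert constant. Two questions remain open. The worst-case exponent for EFGs lies between $0.31$ and $1/2$, and we have not determined it. We also do not know when a nearly optimal regularizer has efficient proximal steps.

## A RELATED WORKS

**Optimal Regularizers.** For one learner facing an adversary, Srebro et al. (2011) relate the best regularizer to martingale type. Foster et al. (2017) relate data-dependent regret bounds to UMD. Fan et al. (2024) and Soleymani et al. (2026) study optimal regret on sequence-form polytopes. Our question concerns both players and a fixed operator. The closest work is Sherman (2017), which introduced condition (1) in an equivalent form and proved that it gives a $1/t$ rate. Our lower bound on rates is specific to Algorithm 1. Methods of a different kind can use fewer matrix-vector products (Karmarkar et al., 2026).

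**Harmonic Analysis.** Several proof ideas come from this literature. Subharmonic functions certify Hilbert transform inequalities in Pichorides (1972), and converse constructions appear in Hollenbeck et al. (2003) and Osękowski & Yaroslavtsev (2021). The function $-B$ is a disc envelope in the sense of Poletsky (1991). Separation of frequencies is Bourgain's (1983) device. Lemma 4.3 is a game analogue of the iterated constructions of Bourgain (1983) and Qiu (2012). Our contribution is the exact correspondence with regularizers and ladders, and its consequences for convergence rates.

**Ladders.** Czarnecki et al. (2020) study long transitive chains of strategies in real games. Assos et al. (2023) use threshold patterns to analyze double-oracle methods. The constant $\pi/2$ appears in the optimal Euclidean margin for thresholds (Forster et al., 2003). Theorem 3.5 gives an analogous statement in the geometry of an arbitrary game.

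## B PROOF FOR SECTION 3.1: THE LEAST RANGE

**Proof of Lemma 3.1.** First let $f$ be a trigonometric polynomial with values in $\mathrm{ri}(\mathcal W)$. Let $u,v$ be the harmonic extensions of $f,\widetilde f$ to the unit disc. Then $u$ takes values in $\mathrm{ri}(\mathcal W)$, $u(0)=\bar f$ and $v(0)=0$. The Cauchy–Riemann equations give $v_x=-u_y$ and $v_y=u_x$. Hence

$$\Delta\Psi(u)=\|u_x\|_u^2+\|u_y\|_u^2,\qquad \Delta\,\omega(u,v)=2\omega(u_x,v_x)+2\omega(u_y,v_y)=-4\omega(u_x,u_y).$$

By (1), the function $\Psi(u)-\frac12\omega(u,v)$ is subharmonic. Its value at the origin is at most its boundary mean, which is the claim.

For a general loop, fix $w^\circ\in\mathrm{ri}(\mathcal W)$ and let $f_\tau=\tau f+(1-\tau)w^\circ$ with $0<\tau<1$. This loop and its Fejér means lie in a compact subset of $\mathrm{ri}(\mathcal W)$, on which $\Psi$ is Lipschitz. The claim therefore holds for $f_\tau$, and convexity gives

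$$\Psi(\bar f_\tau)+\tau^2S(f)\le\tau\int\Psi(f)+(1-\tau)\Psi(w^\circ).$$

Let $\tau\to1$ and use lower semicontinuity. □

**Proof of Lemma 3.2.** Let $f=w_j$ on the arc $E_j$, for $j=1,\dots,M$, and let $g_j$ be any loop with mean $w_j$. For a multiple $N$ of $M$, set $f_N(\theta)=g_j(N\theta)$ on $E_j$. This is a loop with mean exactly $\bar f$. It suffices to prove

$$\lim_{N\to\infty}S(f_N)=S(f)+\frac1M\sum_jS(g_j).\tag{4}$$

Let $a_j,b_j$ be the Fejér means of degree $L$ of $\mathbf 1_{E_j},g_j$. Put $f_{N,L}(\theta)=\sum_ja_j(\theta)b_j(N\theta)$. Then

$$\|f_N-f_{N,L}\|_2\le\sum_j\big(\|\mathbf 1_{E_j}-a_j\|_2\|g_j\|_\infty+\|g_j-b_j\|_2\big),$$

which tends to zero as $L\to\infty$, uniformly in $N$.

Take $N>2L$. If $|k|\le L$ and $l\ne0$, the frequency $k+Nl$ has the sign of $l$. Therefore

$$\widetilde{f_{N,L}}(\theta)=\sum_j\widetilde a_j(\theta)w_j+\sum_ja_j(\theta)\widetilde b_j(N\theta).$$

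For trigonometric polynomials with $\deg p<N$, we have $\int p(\theta)q(N\theta)\,d\theta=\int p\int q$. It follows that

$$S(f_{N,L})=S\Big(\sum_ja_jw_j\Big)+\frac12\sum_{i,j}\int a_ia_j\int\omega(b_i,\widetilde b_j).$$

The right side does not depend on $N$. As $L\to\infty$, it converges to the right side of (4), because $\int a_ia_j\to\mathbf 1\{i=j\}/M$. This proves (4).

Finally, a two-valued loop has score zero, since $\omega(\xi,\xi)=0$. Taking $M=2$ gives midpoint concavity. □

**Proof of Theorem 3.3.** Lemma 3.1 gives $\mathrm{range}(\Psi)\ge\hbar$ for every whitening $\Psi$.

*Construction.* Being bounded and midpoint concave, $B$ is concave and continuous on $\mathrm{ri}(\mathcal W)$. By uniform approximation, Lemma 3.2 extends to continuous loops in $\mathrm{ri}(\mathcal W)$.

Let $\xi,\zeta\in\mathcal W_0$ and $e(\theta)=\xi\cos2\pi\theta+\zeta\sin2\pi\theta$. Then $S(e)=-\frac12\omega(\xi,\zeta)$. Thus, whenever $w+e$ lies in $\mathrm{ri}(\mathcal W)$,

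$$B(w)-\int B(w+e)\ge-\tfrac12\omega(\xi,\zeta).\tag{5}$$

Fix $\tau\in(0,1)$ and a smooth probability density $\varphi$ with compact support in $\mathrm{ri}(\mathcal W)$. Define

$$\Psi(w)=-\tau^{-2}\int_{\mathcal W}B(\tau w+(1-\tau)z)\,\varphi(z)\,dz.$$

This rescaled convolution is convex and smooth on $\mathcal W$, with range at most $\hbar/\tau^2$. For $w\in\mathrm{ri}(\mathcal W)$ and small $\epsilon>0$, apply (5) at $\tau w+(1-\tau)z$ with the ellipse $\tau\epsilon e$. Averaging over $z$ gives

$$\int\Psi(w+\epsilon e)-\Psi(w)\ge-\tfrac12\epsilon^2\omega(\xi,\zeta).$$

The left side equals $\frac14\epsilon^2(\|\xi\|_w^2+\|\zeta\|_w^2)+o(\epsilon^2)$. Hence $\|\xi\|_w^2+\|\zeta\|_w^2\ge-2\omega(\xi,\zeta)$. Replacing $(\xi,\zeta)$ by $(a\xi,\pm\zeta/a)$ and optimizing over $a>0$ yields (1). Now let $\tau\to1$. Adding a small multiple of $\|w\|_2^2$ makes the Hessian positive definite.

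*Bias.* The upper bound follows from $\mathrm{bias}\le\mathrm{range}$. For the lower bound, let $\Psi$ be whitening with bias $b$. Choose $w^\circ\in\mathrm{ri}(\mathcal W)$ with $\Psi(w^\circ)\le\min\Psi+\epsilon$. For $u\in\mathcal W$ and $u_\tau=w^\circ+\tau(u-w^\circ)$,

$$\frac d{d\tau}\Psi(u_\tau)=\frac{\langle\nabla\Psi(u_\tau),u-u_\tau\rangle}{1-\tau}\le\frac b{1-\tau}.$$

The function $u\mapsto\tau^{-2}\Psi(u_\tau)$ has Hessian $H(u_\tau)$, so it is whitening. Its range is at most $\tau^{-2}(b\ln\frac1{1-\tau}+\epsilon)$. Taking $\tau=0.7$ and $\epsilon\to0$ gives $\hbar\le2.5\,b$. □

## C PROOF FOR SECTION 3.2: THE OPTIMAL RATE

**Proof of Theorem 3.4.** There are four steps.

*Step 1: Stability.* Near an interior equilibrium, modulo $\mathcal W_0^\perp$,

$$\nabla\Psi(w_t)=\nabla\Psi(z_t)-2F(z_t),\qquad\nabla\Psi(z_{t+1})=\nabla\Psi(z_t)-F(w_t).$$

The Jacobian is $I-D+2D^2$, where $D=H^{-1}J$ on $\mathcal W_0$. The eigenvalues of $D$ are $\pm i\sigma$, where $\sigma$ runs over the singular values of the whitened operator. Since

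$$|1\mp i\sigma-2\sigma^2|^2=1-3\sigma^2+4\sigma^4,$$

stability means $\sigma\le\sqrt3/2$ everywhere. So every stable regularizer is whitening. Also, twelve times a whitening regularizer with positive definite Hessian is stable.

*Step 2: Area convexity.* Let $\Psi_0$ be whitening and finite. By (3), the step loop with values $a,b,c$ has score $\beta\,\omega(c-a,b-a)$, where

$$\beta=\int_0^{2/3}\min\{t,\tfrac23-t\}\cot\pi t\,dt.$$

The integral over $[\frac13,\frac23]$ is nonnegative, by pairing $t$ with $1-t$. On $(0,\frac13]$ we have $t\cot\pi t\ge1/(3\sqrt3)$. Thus $\beta>1/18$. Lemma 3.1, applied in both orientations, gives

$$|\omega(b-a,c-a)|\le6\Big[\Psi_0(a)+\Psi_0(b)+\Psi_0(c)-3\Psi_0\Big(\frac{a+b+c}3\Big)\Big].\tag{6}$$

*Step 3: Upper bound (Sherman, 2017).* Run Algorithm 1 with $\Psi=12\Psi_0$. Set

$$\phi_t(u)=\Psi(u)+\sum_{k<t}\langle F(w_k),u-w_k\rangle.$$

Write $z=z_t$, $w=w_t$ and $\phi=\phi_t-\min\phi_t$, so that $\phi\ge0$ and $\phi(z)=0$. The bracket in (6) ignores affine terms, so

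$$\omega(w-z,u-z)\ge-\tfrac12(\phi(u)+\phi(w)).$$

Moreover, $\langle F(w),u-w\rangle=\langle F(z),u-w\rangle+\omega(w-z,u-z)$. Therefore

$$\phi(u)+\langle F(w),u-w\rangle\ge\tfrac12\big[\phi(u)-\phi(w)+2\langle F(z),u-w\rangle\big]\ge0,$$

where the last inequality is the optimality of $w_t$. Hence $\min\phi_{t+1}\ge\min\phi_t\ge\dots\ge\min\Psi$. By skew-symmetry,

$$t\langle F(\bar w_t),\bar w_t-u\rangle=\sum_{k\le t}\langle F(w_k),w_k-u\rangle\le\Psi(u)-\min\Psi\le12\,\mathrm{range}(\Psi_0).$$

Choose $\Psi_0$ by Theorem 3.3.

*Step 4: Lower bound.* Let $\Psi$ be stable, and suppose $t\cdot\mathrm{EG}(\bar w_t)\le C$ for all shifts and all $t$. Let $w^\circ$ minimize $\Psi$, normalized so that $\Psi(w^\circ)=0$. Fix $v\in\mathrm{ri}(\mathcal W)$ and consider the shift to $w^\star=(w^\circ+v)/2\in\mathrm{ri}(\mathcal W)$.

We have $G_t=tF(\bar w_t)$ and $\langle F(w),w-w^\star\rangle=0$ for all $w$. The assumed rate therefore reads

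$$\langle G_t,w^\star-u\rangle\le C\qquad\forall u\in\mathcal W,\ t\ge0.\tag{7}$$

Compare $w_t$ with $w^\circ$ in line 2 of Algorithm 1. Since $|\omega|\le2$ on $\mathcal W\times\mathcal W$,

$$\Psi(w_t)\le\langle G_{t-1}+2F(z_t),w^\circ-w_t\rangle\le2\Big\langle G_{t-1},w^\star-\frac{v+w_t}2\Big\rangle+16\le2C+16.$$

Let $\widehat v$ be a limit point of $\bar w_t$. Convexity and lower semicontinuity give $\Psi(\widehat v)\le2C+16$. Dividing (7) by $t$ gives $\omega(\widehat v-w^\star,w^\star-u)\le0$ for all $u\in\mathcal W$. As $w^\star$ is interior, $\widehat v-w^\star$ lies in the kernel of $\omega$ restricted to $\mathcal W_0$.

Now take any step loop $f$ in $\mathrm{ri}(\mathcal W)$ and replace each value $v$ by $\widehat v$. The new loop differs from $(w^\circ+f)/2$ by a function with values in that kernel, so its score is $S(f)/4$. By Step 1 and Lemma 3.1, $S(f)/4\le2C+16$. Such loops are dense, so $C\ge\hbar/8-8$. □

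## D PROOF FOR SECTION 3.3: SKILL LADDERS

**Proof of Theorem 3.5.** *From a ladder to a loop.* Take a $\gamma$-ladder of length $n$ and set $m=\lfloor\gamma n/4\rfloor$. The bound is trivial if $m=0$.

Otherwise, let $X,X'$ be uniform on $\{0,\dots,n-m\}$, independent of each other and of the ladder. Let $f$ be the step loop with the $2m$ successive values

$$w_{X+1},\dots,w_{X+m},\ w_{X'+1},\dots,w_{X'+m}.$$

We bound $\mathbb E S(f)$ from below using (3) and the identity $\int_0^{1/2}t\cot\pi t\,dt=\frac{\ln2}{2\pi}$.

Suppose $\phi<\theta$ lie in the same half of the circle. Then the cotangent is positive and $\mathbb E\,\omega(f(\theta),f(\phi))\ge0$. This expectation is at least $2\gamma$ once $\theta-\phi\ge\frac1{2m}$. These pairs contribute at least

$$4\gamma\int_{1/(2m)}^{1/2}\Big(\frac12-t\Big)\cot\pi t\,dt\ge\frac{2\gamma}\pi\Big(\ln\frac1{\sin(\pi/2m)}-\ln2\Big)\ge\frac{2\gamma}\pi\ln\frac m\pi.$$

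For pairs in different halves, condition on the ladder and let $v_i=\mathbb E_Xw_{X+i}\in\mathcal W$. By independence, the conditional expectation of $\omega(f(\theta),f(\phi))$ has the form $\omega(v_j,v_i)=\omega(v_j-v_i,v_i)$. The vector $(n-m+1)(v_j-v_i)$ is a sum of $|j-i|$ differences of profiles. Hence

$$|\omega(v_j,v_i)|\le\frac{4m}{n-m+1}\le2\gamma.$$

The absolute value of the cotangent has integral $(\ln2)/\pi$ over these pairs. Altogether,

$$\hbar\ge\mathbb ES(f)\ge\frac{2\gamma}\pi\ln\frac m{2\pi}.$$

Thus $\gamma n/4\le m+1\le(2\pi+1)e^{\pi\hbar/(2\gamma)}$, which proves the upper bound.

*From a loop to a ladder.* If $\hbar=0$, the limit follows from the upper bound. Otherwise fix $0<q<\hbar$ and a trigonometric polynomial loop with $S(f)>q$. The function

$$k(t)=\int\omega(f(\theta+t),f(\theta))\,d\theta$$

is an odd trigonometric polynomial, say $k(t)=\sum_{l\ge1}a_l\sin2\pi lt$. By (3) and the Dirichlet integral,

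$$S(f)=\frac12\int_0^1k(t)\cot\pi t\,dt=\frac12\sum_la_l,\qquad\int_0^\infty k(t)\frac{dt}t=\frac\pi2\sum_la_l=\pi S(f).$$

So there is $T>1$ such that $\int_a^bk(t)\,dt/t\ge\pi q$ whenever $0<a\le1/T$ and $b\ge T$.

Let the public signal consist of a uniform $\Theta\in\mathbb T$ and an independent $\Lambda$ with density proportional to $1/\lambda$ on $[1/(nT),T]$. Put $w_i=f(\Theta+i\Lambda)$. For $1\le i<j\le n$,

$$\mathbb E\,\omega(w_j,w_i)=\frac1{\ln(nT^2)}\int_{(j-i)/(nT)}^{(j-i)T}k(t)\frac{dt}t\ge\frac{\pi q}{\ln(nT^2)}.$$

Therefore $N(\gamma)\ge\lfloor T^{-2}e^{\pi q/(2\gamma)}\rfloor$. Let $\gamma\to0$ and then $q\to\hbar$. □

## E PROOF FOR SECTION 4: MATRIX GAMES AND EXTENSIVE-FORM GAMES

**Proof of Theorem 4.1.** For the lower bound, take $A_{ij}=\mathrm{sign}(j-i)$. The profiles $(e_i,e_i)$ with $i\le k$ form a $1$-ladder, so Theorem 3.5 gives $k\le30e^{\pi\hbar/2}$.

For the upper bound, we recall a classical tail estimate with its proof. Let $g$ be a real trigonometric polynomial with $|g|\le1$. Extend $g+i\widetilde g$ holomorphically to the disc, and let $E=\exp(-\frac{i\pi}2(g+i\widetilde g))$. Then $\operatorname{Re}E\ge0$ and $|E(0)|=1$, and $|E|=e^{\pi\widetilde g/2}$ on the circle. For $c>0$, the harmonic function

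$$\operatorname{Re}\frac{2E}{E+c}=1+\frac{|E|^2-c^2}{|E+c|^2}$$

is nonnegative, is at least one where $|E|\ge c$, and is at most $2/c$ at the origin. Hence $\{\widetilde g\ge t\}$ has measure at most $2e^{-\pi t/2}$.

By symmetry between the players, assume $\mathcal Q_{\min}=\Delta_k$. For a trigonometric polynomial loop, put $g_i=-(As)_i$, so that $|g_i|\le1$. Since the Hilbert transform is skew-adjoint,

$$S(f)=\int\sum_ir_i\widetilde g_i\le\int\max_i\widetilde g_i\le\int_0^\infty\min\{1,2ke^{-\pi t/2}\}\,dt=\frac2\pi\ln(2ek).\qquad\square$$

**Proof of Proposition 4.2.** The Hessian of $(x,y)\mapsto\kappa^{-1}x\ln(x/\cos\kappa y)$ is

$$P=\begin{pmatrix}1/(\kappa x)&\tan\kappa y\\\tan\kappa y&\kappa x\sec^2\kappa y\end{pmatrix}.$$

It is positive definite with determinant one. Thus $|\det(a,b)|\le\|a\|_P\|b\|_P$ for all $a,b\in\mathbb R^2$.

For $\xi=(\xi^r,\xi^s)$, put $\xi^{(i)}=(\xi^r_i,(A\xi^s)_i)$. Then $\omega(\xi,\zeta)=\sum_i\det(\zeta^{(i)},\xi^{(i)})$, and Cauchy–Schwarz over $i$ gives (1). The range is at most $\kappa^{-1}(\ln m+\ln\sec\kappa)$, which yields the stated bound. □

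**Proof of Lemma 4.3.** Primes indicate quantities of the two component games. Let $w(p,w',w'')$ be the following profile. Each player announces $1$ with probability $p$, the max-player ignoring the bit it has seen. They then follow $w'$ in each copy of $\Gamma'$ and $w''$ in each copy of $\Gamma''$.

The realization weights inside each copy are those of $w'$ or $w''$, multiplied by $p$ or $1-p$. So the profile is affine in each of its three arguments. Its loss is

$$(p^2+(1-p)^2)\,\ell'(r',s')+2p(1-p)\,\ell''(r'',s'').$$

For $p\in\{0,1\}$ and a loop $f'$, the loop $w(p,f',w'')$ therefore has score $S'(f')$. This gives $B(w(p,w',w''))\ge B'(w')$. By midpoint concavity, the same inequality holds for $p=\frac12$.

For a step loop $f''$, the step loop $w(\frac12,w',f'')$ has score $\frac12S''(f'')$. Lemma 3.2 now gives

$$\hbar(\Gamma'\diamond\Gamma'')\ge\tfrac12S''(f'')+B'(w').$$

Take suprema over $f''$ and $w'$. □

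**Proof of Theorem 4.4.** Let $\mathcal C$ be the symmetric convex hull of $A^\top\mathcal Q_{\min}$, and let $d\le\operatorname{rank}A$ be its dimension. John's theorem gives a Euclidean norm on its span whose unit ball $\mathcal E$ satisfies $d^{-1/2}\mathcal E\subseteq\mathcal C\subseteq\mathcal E$. Each $s\in\mathcal Q_{\max}$ is bounded by one on $\mathcal C$, so it has dual norm at most $\sqrt d$. By Plancherel's theorem, $S(f)\le\sqrt d$.

For the lower bound, let $\Gamma_0=\Gamma_1$ be the game in which the players announce bits in turn, with loss $1$ if they agree and $-1$ otherwise. Independent bits with biases $x,y\in[-1,1]$ give loss $xy$. The loop $(x,y)=(\cos2\pi\theta,\sin2\pi\theta)$ shows $\hbar(\Gamma_0)\ge\frac12$.

Define $\Gamma_j=\Gamma_{j-1}\diamond\Gamma_{j-2}$, and let $\lambda=1+\sqrt3$, so that $\lambda^2=2\lambda+2$. The numbers of leaves satisfy $n_j=2n_{j-1}+2n_{j-2}$. Induction and Lemma 4.3 give

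$$2^j\le n_j\le4\lambda^j,\qquad\hbar(\Gamma_j)\ge\lambda^{-1}(\lambda/2)^j.$$

The tree is binary with depth $O(j)$, and it has $K=2n_j-2\le8\lambda^j$ sequences. Since $\ln(\lambda/2)/\ln\lambda>0.31$,

$$\hbar(\Gamma_j)\ge\lambda^{-1}(K/8)^{0.31}\ge K^{0.31}/6.\qquad\square$$

## F PROOF FOR SECTION 5: NORMED SPACES

**Proof of Theorem 5.1.** Cauchy–Schwarz gives $\hbar(X)\le h_2(X)$.

For the converse, we extend a regularizer from the ball to the whole space. Put $\|w\|=\max\{\|r\|_X,\|s\|_{X^*}\}$. Given $R>\hbar(X)$, Theorem 3.3 supplies a smooth whitening $\Psi$ on the unit ball with values in $[0,R]$. Define

$$P(w)=\max\{0,\ \Psi(w)+8R\|w\|-2R,\ 12R\|w\|-4R\},$$

omitting the middle entry outside the ball. The last entry dominates when $\|w\|\ge\frac34$, so $P$ is locally convex, hence convex. It vanishes for $\|w\|\le\frac18$ and equals the middle entry for $\frac14\le\|w\|\le\frac12$. Also $P(w)\le12R\|w\|$. Therefore the convex function $V(w)=\sum_{k\in\mathbb Z}4^kP(2^{-k}w)$ satisfies

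$$0\le V(w)\le12R\|w\|\sum_{2^k<8\|w\|}2^k\le192R\|w\|^2.$$

Fix $\xi,\zeta$. By convexity, the distribution $(\partial_\xi^2+\partial_\zeta^2)V$ is a nonnegative measure. On the open shell $2^{k-2}<\|w\|<2^{k-1}$, the function $V-4^k\Psi(2^{-k}\cdot)$ is locally convex. By (1), the measure therefore dominates $2|\omega(\xi,\zeta)|$ times Lebesgue measure on that shell. The shells cover all but a Lebesgue-null set, so the domination holds everywhere.

Thus every mollification of $V$ satisfies (1) on the whole space. Let $r,s$ be any trigonometric polynomials. Apply Lemma 3.1 on a large ball, and let the mollification vanish:

$$\int\langle\widetilde r,s\rangle\le\int V(r,s)\le192R\int\big(\|r\|_X^2+\|s\|_{X^*}^2\big).$$

By density and duality, $h_2(X)\le384R$. Let $R\to\hbar(X)$.

Finally, $h_2(Y)$ is the supremum of $h_2(X)$ over finite-dimensional $X\subseteq Y$, since trigonometric polynomials have finite-dimensional range. The equivalences follow from (F1) and Theorems 3.3 and 3.4. □

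**Proof of Proposition 5.2.** *Part 1.* Hölder's inequality and (F2), applied to each coordinate, give $S(f)\le\cot\frac\pi{2p}$.

Conversely, let $1/p+1/q=1$, and take trigonometric polynomials $a,b$ with $\|a\|_p<1$ and $\|b\|_q<1$. Set

$$r_k(\theta)=n^{-1/p}a(\theta+k/n),\qquad s_k(\theta)=n^{-1/q}b(\theta+k/n),\qquad k=1,\dots,n.$$

Riemann sums converge uniformly in $\theta$, so this is a loop for large $n$. Its score is $\int\widetilde a\,b$, whose supremum is $\cot\frac\pi{2p}$ by (F2).

*Part 2.* By (F3),

$$S(f)\le\int\|\widetilde{M(r)}\|_{\rm op}\le Cp\,d^{1/p}.$$

Take $p=\max\{2,\ln d\}$. □
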